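# A Max-Flow Law for One-Pass Byzantine-Robust Gradient Aggregation on Trees in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Large training systems often combine gradients through a hierarchy of aggregators. We determine what this costs in Byzantine robustness. In our model, $p$ compute nodes sit at the leaves of a tree with arbitrary link bandwidths, and messages travel once toward the root through trusted aggregators. A random set of $q$ leaves is Byzantine, with $\sqrt p\le q\le p/10$, and the adversary knows the tree.

We associate with each tree an explicit max-flow quantity $h\le q$. For isotropic Gaussian gradients of total variance $\sigma^2$ in dimension $d\ge p^2$, with $\Theta(\log^2 d)$ bits per coordinate, we show that the optimal squared error is
$$\frac{\sigma^2}{p}\cdot\frac qh$$
up to polylogarithmic factors. This holds for every tree, and the lower bound covers every aggregation rule. At unit bandwidth and with a constant Byzantine fraction, a chain retains the accuracy of all $p$ nodes, while a balanced binary tree retains that of only $\sqrt p$. We also show that hiding the tree does not prevent a polynomial loss on binary trees when $p$ is polynomially larger than $\sqrt d$.

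## 1 Introduction

The mean of $p$ independent gradients of total variance $\sigma^2$ has squared error $\sigma^2/p$. Partial sums compute this mean on any tree, so without failures the topology has no effect on accuracy. With Byzantine nodes, a parameter server (PS) that sees all the gradients can still nearly attain this error, provided the noise is spread over many directions [4, 5]. But it must then receive and process $p$ full gradients.

The DETOX framework of Rajput, Wang, Charles and Papailiopoulos [1] reduces the processing cost by aggregating hierarchically. One rule is applied within groups, and a second rule is applied to the group outputs. Their analysis uses logarithmic redundancy to remove almost every Byzantine gradient before the hierarchy is reached. It leaves open how many Byzantine inputs a hierarchy can absorb by itself, and how this depends on its shape and on the rules it runs.

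**Our contributions.** We answer these questions for every tree and every assignment of bandwidths. We assume one upward pass, trusted aggregators, and $q=\epsilon p$ randomly placed Byzantine nodes, with $\sqrt p\le q\le p/10$. The answer is governed by a flow quantity $h$, which we call the *Byzantine capacity* of the tree.

1. If the adversary knows the tree, every scheme has squared error $\tilde\Omega(\epsilon\sigma^2/h)$ on Gaussian gradients (Theorem 2).
2. For light-tailed gradients with covariance at most $\nu^2I$, our scheme SPINE has squared error $\tilde O(\epsilon\sigma^2/h+\epsilon\nu^2)$. It respects the bandwidths whenever $d\ge p^2$, and on binary trees whenever $d\ge p$ (Theorem 3). The two bounds match for isotropic Gaussian noise.
3. If the tree is secret, a weaker lower bound still holds. For constant $\epsilon$, it gives a polynomial loss on unit-bandwidth binary trees once $p$ is polynomially larger than $\sqrt d$ (Theorem 5).

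**Related work.** Robust aggregation has mostly been analyzed for a PS that sees all inputs [2, 3, 5], and the lower bounds there do not depend on a topology. Giskard [6] computes medians over a tree of committees using many rounds. Diakonikolas, Kane, Pensia and Pittas [7] give a streaming robust mean estimator with near-linear memory, using $\tilde O(d^2/\epsilon)$ i.i.d. contaminated samples.

The closest work is that of Price and Xun [8], who separate mergeable summaries from streaming algorithms for PCA on worst-case data. We use two ideas that appear there: a shared vector that no player can recognize locally, and a dyadic chaining argument. Our setting also requires independent honest inputs, random Byzantine positions, and matching bounds for each individual tree. To our knowledge, no such characterization was known.

Strong data processing inequalities are standard in distributed estimation [9]. Our filter uses matrix exponential scores as in [10]. Computing aggregation weights from random projections appears, for example, in [11].

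## 2 Problem Setup

Let $T$ be a rooted tree with $p$ leaves, the compute nodes. All other vertices are trusted *aggregators*, and the root is the PS. Each link $e$ has an integer *bandwidth* $K_e\ge1$, measured in gradients. Links leaving a leaf have $K_e=1$ and carry one vector of $\mathbb R^d$ exactly.

In a *scheme of precision* $B\ge1$, each aggregator applies an arbitrary function to the messages of its children, and sends at most $BK_ed$ bits on its uplink $e$. The root outputs $\hat G\in\mathbb R^d$. The aggregators may share random coins that the adversary cannot see. Local computation is unrestricted.

Honest nodes send i.i.d. vectors with mean $G$, where $\|G\|\le p\sigma$. In the *Gaussian model*, their law is $\mathcal N(G,\sigma^2I/d)$.

**Byzantine nodes.** The Byzantine set $Q$ is a uniformly random set of $q=\epsilon p$ leaves. This is the case when nodes are assigned to leaves at random. The adversary knows $T$, $Q$, $G$ and the honest vectors, and chooses the vectors of $Q$ freely.

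Throughout, $p$ exceeds a universal constant and $\sqrt p\le q\le p/10$. The letters $c,C$ denote positive universal constants, and tildes hide powers of $\log(pd)$.

## 3 The Byzantine Capacity of a Tree

An *$m$-spine* is a set $S$ of aggregators that is a union of at most $m$ paths starting at the root. A link is *off the spine* if its lower endpoint is not in $S$. A set $P$ of leaves is *routable* if every link $e$ off the spine has at most $mK_e$ leaves of $P$ below it.

Let $\mathrm{flow}_m(S)$ be the largest size of a routable set. It is the maximum flow into $S$ when each leaf supplies one unit and link $e$ has capacity $mK_e$. The *Byzantine capacity* is
$$h=\max_{m\ge1/\epsilon}\ \max_{m\text{-spines }S}\ \frac{\mathrm{flow}_m(S)}{m},$$
where $m$ ranges over integers.

The parameter $m$ plays two roles. A $1/m$ sample of a routable set fits through the links. Each of the $m$ paths can also inspect about $\mathrm{flow}_m(S)/m$ leaves in sequence.

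Let $W$ be the maximum, over paths starting at the root, of the total bandwidth of the links whose upper endpoint lies on the path.

**Proposition 1.** *Every tree satisfies $\sqrt p/2\le h\le\min\{q,\sqrt{pW}\}$. Moreover:*

| Tree | $h$, up to constants |
|---|---|
| Star, or chain of aggregators with one leaf each | $q$ |
| Two levels, groups of size $k$, unit bandwidth | $\min\{q,\ k+p/k\}$ |
| Complete binary tree, internal bandwidth $K\le p$ | $\min\{q,\ \sqrt{pK}\}$ |

The appendix contains all proofs.

### 3.1 No Aggregation Rule Exceeds the Capacity

**Theorem 2.** *Consider the Gaussian model in any dimension. For every tree and every scheme of precision $B$, there are a mean $G$ with $\|G\|\le\sigma$ and an attack such that, with probability at least $6/7$,*
$$\|\hat G-G\|^2\ge\frac{c}{B\log^2p}\cdot\frac{\epsilon\sigma^2}{h}.$$
*The attack does not inspect the honest vectors or the aggregation rules.*

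Minimum cuts divide most of the leaves into blocks of size $O(h)$. The Byzantine nodes apply a small common shift, in the spirit of [12]. They also anticorrelate their noise, so that each block on its own has exactly the honest distribution. The attack becomes visible only when blocks are compared, and by then their vectors have been compressed.

## 4 SPINE Attains the Capacity

Fix $m$ and $S$ attaining $h$, and a routable set $P$ of $N=mh$ leaves. All other leaves are ignored.

Split $S$ into at most $m$ disjoint upward paths, called *lanes*. A leaf of $P$ enters at the first spine vertex above it. Order the leaves entering each lane from the bottom up, and divide them into consecutive batches of size $n=\lfloor h/4\rfloor$. Discard any incomplete batch. The first batch of a lane is its *reference batch*, and the other batches are *active*.

The aggregators share a random matrix $\Pi$ with $n'=\Theta(n)$ rows and independent entries $\pm1/\sqrt{n'}$. We call $\Pi x$ the *sketch* of $x$. Put $\Lambda^2=C(\sigma^2\log(pd)+n\nu^2)$, where $\nu^2I$ bounds the honest covariance.

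**Algorithm 1: SPINE**

1. **Round.** Project each leaf vector onto the ball of radius $(p+2)\sigma$. Round its coordinates to multiples of $\sigma/(p\sqrt d)$.
2. **Clean.** An aggregator outside $S$ that holds at least $10\ln p$ uncleaned vectors cleans them as one *pool*. Call a vector central if it lies within $6\sigma$ of more than half of the pool. Replace every noncentral vector by a central one, if one exists. Let $x_i$ be the final vector of leaf $i$, cleaned or not.
3. **Sample.** Sample $x_i$ independently with probability $\pi_i$, where $\pi_i=1/m$ if $x_i$ is cleaned and $\pi_i=1$ if it reaches the spine uncleaned. A link off the spine carries the uncleaned vectors, the sampled vectors, the sketches of the cleaned vectors, and the sum of the cleaned active vectors.
4. **Center.** In each reference batch, find the $\lceil3n/4\rceil$ vectors whose sketches have the smallest covariance in operator norm. Let $z$ be their mean. Only $\Pi z$ is computed.
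5. **Filter.** Run Algorithm 2 along the lane on each active batch, with inputs $y_i=\Pi(x_i-z)/(18\Lambda)$.
6. **Average.** Set $\omega_i=1-1/\pi_i$ if $i$ is both rejected and sampled, and $\omega_i=1$ otherwise. Output $\hat G=\sum\omega_ix_i/\sum\omega_i$, summing over active leaves.

A spine link carries the two running sums of Step 6. Within a lane, it also carries the sketches of the reference batch and of the current batch.

**Algorithm 2: Online filter for $y_1,\dots,y_n\in\mathbb R^{n'}$**

1. Set $J=\lceil\log_2n\rceil+1$, $\gamma=1/(8J^2)$, $\tau=4/\epsilon$ and $H_0=0$.
2. For $i=1,\dots,n$, compute $s_i=y_i^\top e^{H_{i-1}}y_i$. If $\|y_i\|\le1$ and $s_i\le\tau$, accept $i$ and set $H_i=H_{i-1}+\gamma y_iy_i^\top$. Otherwise reject $i$ and set $H_i=H_{i-1}$.

**Theorem 3.** *Suppose an honest vector $g$ satisfies*
$$\mathbb E\|g-G\|^2\le\sigma^2,\qquad \mathrm{Cov}(g)\preceq\nu^2I,\qquad \mathbb P(\|g-G\|>2\sigma)\le p^{-3},$$
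*with $\sigma$ and $\nu$ known. On every tree and against every attack, with probability at least $1-1/p$, SPINE satisfies*
$$\|\hat G-G\|^2\le C\log^4(pd)\cdot\epsilon\left(\frac{\sigma^2}{h}+\nu^2\right).$$
*It sends $O\big((K_e(d\log p+p)+h^2)\log(pd)\big)$ bits on each internal link $e$.*

**Corollary 4.** *Consider the Gaussian model with $d\ge p^2$ and precision $B=C\log^2d$. For every tree, the least squared error that a scheme can guarantee with probability $1/2$ is*
$$\tilde\Theta\left(\frac{\sigma^2}{p}\cdot\frac qh\right).$$
*For complete binary trees with a common internal bandwidth $K\le p$, it suffices that $d\ge p$.*

We draw three consequences in this setting, for constant $\epsilon$.

**Shape.** At unit bandwidth, a chain has squared error $\tilde\Theta(\sigma^2/p)$ and a binary tree has $\tilde\Theta(\sigma^2/\sqrt p)$. In a two-level hierarchy, the effective number of nodes is the larger of the two fan-ins, up to polylogarithmic factors.

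**Latency and bandwidth.** Since $h\le\sqrt{pW}$, the failure-free rate requires $W=\tilde\Omega(p)$. Some path from the root must therefore be very long or have very large incoming bandwidth.

**Redundancy.** The corollary also applies to the $\hat p=p/r$ majority votes that DETOX forms at redundancy $r$, conditionally on the number $\hat q$ of Byzantine votes. On a public binary tree of unit bandwidth, the failure-free rate requires $\hat q=\tilde O(\sqrt{\hat p})$. About an $\epsilon^r$ fraction of the groups is entirely Byzantine, so this forces $r=\Omega(\log p)$. A chain needs no redundancy.

## 5 Hiding the Tree Does Not Remove the Loss

DETOX draws its vote groups at random after the gradients arrive, which prevents the attack of Theorem 2. The next bound covers this case.

**Theorem 5.** *Consider the Gaussian model, and suppose $\kappa=\lceil\sqrt{BWd}\rceil\le\min\{p,d/100\}$. For every scheme of precision $B$, there are a mean $G$ with $\|G\|\le\sigma$ and an attack such that, with probability at least $2/3$,*
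$$\|\hat G-G\|^2\ge c\,\epsilon^2\,\frac{\sigma^2}{p}\sqrt{\frac p\kappa}.$$
*The attack uses neither the positions of the nodes nor any property of the tree other than $W$.*

For example, when $p=d$ and $\epsilon$ is constant, a secret binary tree of unit bandwidth loses a factor $\tilde\Omega(d^{1/4})$ in squared error at polylogarithmic precision. We do not claim that this bound is tight.

## 6 Conclusion

For Gaussian gradients in high dimension, one flow quantity determines the one-pass robustness of every public aggregation tree, up to polylogarithmic factors. It remains open to find the exact rate for secret trees, and to match Theorem 2 on all trees when $d<p^2$. Our lower bounds do not cover protocols with feedback from the root, or networks that are not trees.

## A Proofs

### A.1 Proof of Proposition 1

We use one observation repeatedly. Fix a set $R$ of leaves and a threshold $t\ge1$. The root, together with the vertices having more than $t$ leaves of $R$ below them, is a union of at most $\max\{1,|R|/t\}$ root paths. This is because its lowest vertices have disjoint subtrees.

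Let $R$ be the set of all leaves, and suppose all internal bandwidths are at least $K$, where $K\le p$. Take $m=\max\{\lceil1/\epsilon\rceil,\lceil\sqrt{p/K}\rceil\}$ and $t=Km$. The observation gives an $m$-spine to which all leaves are routable. Hence
$$h\ge p/m\ge\tfrac12\min\{q,\sqrt{pK}\}.$$
Taking $K=1$ gives $h\ge\sqrt p/2$ for every tree. In particular,
$$\epsilon h\ge1/2.\tag{1}$$

The links entering an $m$-spine from outside have total bandwidth at most $mW$. Thus $\mathrm{flow}_m(S)/m\le\min\{p/m,mW\}\le\min\{q,\sqrt{pW}\}$.

For a star or chain, one path contains all aggregators, so $m=\lceil1/\epsilon\rceil$ gives $h\ge q/2$.

For two levels, $\mathrm{flow}_m(S)\le mk+(p/k)m$. With $m=\lceil1/\epsilon\rceil$, the best spine has flow at least $\min\{mk,p\}$ and at least $(p/k)\min\{k,m\}$. These give the stated order.

In a binary tree, at most $\min\{2^j,2m\}$ links enter the spine from depth $j$. Each carries flow at most $\min\{Km,p2^{-j}\}$. Hence $h\le\sum_j\min\{2^jK,\,2p2^{-j}\}=O(\sqrt{pK})$. ∎

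### A.2 Proof of Theorem 2

Information is measured in nats. We use three standard facts.

**(F1) Entropic Brascamp–Lieb inequality [13].** Let $E$ be a random subspace, taking finitely many values, whose orthogonal projection has expectation $\theta I$. Let $\phi$ be the standard Gaussian law. Every law $\mu$ satisfies $\mathbb E_E\,D(\mu_E\|\phi_E)\le\theta D(\mu\|\phi)$, where subscripts denote marginals.

**(F2) Gaussian contraction, a consequence of [14].** Let $U=\bar U+Z$, with $\bar U\sim\mathcal N(0,\rho^2I)$ and $Z\sim\mathcal N(0,(1-\rho^2)I)$ independent. If $\bar U\to U\to M$ is a Markov chain, then $I(\bar U;M)\le\rho^2I(U;M)$.

**(F3) Fano's inequality.** Suppose that, given side information $\mathcal C$, every ball of radius $\Delta$ contains $G$ with probability at most $e^{-t}$. Then $\mathbb P(\|\hat G-G\|\le\Delta)\le(I(G;\hat G\mid\mathcal C)+\ln2)/t$.

Rescale so that $\sigma^2=d$, and put $L=\lceil\log_2p\rceil$. We construct an input distribution that does not depend on the scheme, so we may fix the scheme's coins.

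**Step 1: cutting the tree.** Start with $R$ equal to the set of all leaves. While $|R|>4h/\epsilon$, perform the following stage.

Let $m=\lceil|R|/(4h)\rceil\ge1/\epsilon$. The vertices with more than $4h$ leaves of $R$ below them form an $m$-spine. The maximum flow from $R$ into it is at most $mh\le|R|/2$. By the max-flow min-cut theorem, there is a set $F$ of links off the spine with
$$m\sum_{e\in F}K_e+|R'|\le mh,$$
where $R'$ consists of the leaves of $R$ below no link of $F$. We may assume that no link of $F$ lies below another, and that each has a leaf of $R$ below it.

For $e\in F$, call the leaves of $R$ below $e$ a *block* $\beta$. Write $K_\beta=K_e$, and let $M_\beta$ be the message on $e$. Then replace $R$ by $R'$.

Each stage at least halves $|R|$, so there are at most $L$ stages. Therefore
$$|\beta|\le4h,\qquad\sum_\beta K_\beta\le Lh,\tag{2}$$
and at most $4h/\epsilon$ leaves are left over.

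The message $M_\beta$ is a function of the vectors of $\beta$ and the messages on links cut at earlier stages. It does not depend on the vectors of any other block of the same or a later stage. The output $\hat G$ is a function of all the $M_\beta$ and the leftover vectors.

**Step 2: the attack.** Set
$$a^2=\frac1{12BL\epsilon h},\qquad u=\lceil4\epsilon h\rceil.$$
By (1), $u\le6\epsilon h$, so $a^2u\le1/2$. Draw $G\sim\mathcal N(0,a^2\epsilon^2I)$ and $v_1,\dots,v_L\sim\mathcal N(0,I)$ independently.

In a block $\beta$ of stage $j$, choose a uniformly random set $A_\beta\subseteq Q\cap\beta$ of size $\min\{|Q\cap\beta|,u\}$. Its members send
$$G+av_j+\zeta_i.$$
Here $(\zeta_i)_{i\in A_\beta}$ is a fresh centered Gaussian family with covariance $(I-a^2\mathbf 1\mathbf 1^\top)\otimes I_d$. All other Byzantine nodes imitate honest nodes. Write $A=(A_\beta)_\beta$.

Averaging over $v_j$ restores the identity covariance, and earlier stages do not use $v_j$. This gives the key property:

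> (∗) Given $G$, $A$ and the vectors of all earlier stages, the vectors of $\beta$ are i.i.d. $\mathcal N(G,I)$.

Let $c_j=G+a\epsilon v_j$, and take $\mathcal C=(A,c_1,\dots,c_L)$ as side information. Given $\mathcal C$, the mean $G$ is Gaussian with covariance $a^2\epsilon^2I/(L+1)$.

**Step 3: the information in one block.** For each block, let $Y_\beta$ be the sum of its vectors divided by $\sqrt{|\beta|}$. Reveal the pairs $(Y_\beta,M_\beta)$ one at a time, in order of stage.

Fix a block $\beta$ of stage $j$, and let $\mathcal Z$ denote the previously revealed pairs. Write $b=|\beta|$, $k=|A_\beta|$, $Y=Y_\beta$ and $M=M_\beta$. We claim that
$$I(G;Y,M\mid\mathcal C,\mathcal Z)\le3a^2\epsilon BK_\beta d.\tag{3}$$

Given $G,\mathcal C,\mathcal Z$, the vector $Y$ is Gaussian with mean
$$\sqrt b\,c_j+a\,\frac{k-\epsilon b}{\sqrt b}\,v_j$$
and covariance $(1-a^2k^2/b)I\succeq I/2$. Since $u\ge\epsilon b$, we have
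$$\mathbb E(k-\epsilon b)^2\le\mathrm{Var}\,|Q\cap\beta|\le\epsilon b.$$
Comparing with the Gaussian of mean $\sqrt b\,c_j$ and the same covariance gives
$$I(G;Y\mid\mathcal C,\mathcal Z)\le\mathbb E\,\frac{a^2(k-\epsilon b)^2\|v_j\|^2}{b}\le a^2\epsilon d.\tag{4}$$

Next we bound the information in $M$. View the block as a $d\times b$ matrix $X$, and let $X^\perp$ be its component in $\mathbb R^d\otimes\mathbf 1^\perp$. If $k\in\{0,b\}$, then $X^\perp$ is independent of $(G,\mathcal C,\mathcal Z,Y)$, and $M$ adds no information. This covers all leaf links.

Otherwise, put
$$t=\mathbf 1_{A_\beta}-\tfrac kb\mathbf 1,\qquad U=Xt/\|t\|.$$
Let $\mathcal O$ consist of $G$, $\mathcal C$ and all vectors outside $\beta$. Given $\mathcal O$, the rows of $X$ are independent, with covariance $I-a^2\mathbf 1_{A_\beta}\mathbf 1_{A_\beta}^\top$ and means in $\mathrm{span}(\mathbf 1,t)$. Hence, given $(\mathcal O,Y)$,
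$$U\sim\mathcal N\big(\bar U,(1-\rho^2)I\big),\qquad \rho^2=\frac{a^2\|t\|^2}{1-a^2k^2/b}\le2a^2\|t\|^2,$$
where $\bar U=\mathbb E[U\mid\mathcal O,Y]$. The other components of $X^\perp$ are independent standard Gaussians.

Let $V$ denote the messages on links cut at earlier stages, and let $\mathcal F=(A,Y,V)$. Then $\mathcal F$ is determined by $(\mathcal C,\mathcal Z,Y)$, and $\mathcal Z$ is determined by $\mathcal O$. Therefore
$$I(G;M\mid\mathcal C,\mathcal Z,Y)\le H(M\mid\mathcal F)-H(M\mid\mathcal O,Y)=I(\bar U;M\mid\mathcal F).$$
The equality holds because the law of $M$ given $(\mathcal O,Y)$ depends only on $(\bar U,\mathcal F)$.

By (∗), $X^\perp$ is standard Gaussian given $\mathcal F$. So is $U$, and characteristic functions then show that $\bar U\sim\mathcal N(0,\rho^2I)$ given $\mathcal F$. Condition on the value of $k$. Fact (F2) yields
$$I(\bar U;M\mid\mathcal F)\le\rho^2I(U;M\mid\mathcal F).$$

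Condition further on $Y$, $V$ and the sets $A_{\beta'}$ with $\beta'\ne\beta$. By (∗), $A_\beta$ is now a uniform $k$-subset of $\beta$, independent of $(X^\perp,M)$. By symmetry, $\mathbb E[tt^\top/\|t\|^2]$ is $1/(b-1)$ times the projection onto $\mathbf 1^\perp$. Apply (F1) to the law of $X^\perp$ given $M$, with $E=\mathbb R^d\otimes\mathrm{span}(t)$, and average over $M$. Since $I(X^\perp;M)\le H(M)\le BK_\beta d$ under this conditioning, we obtain
$$I(U;M\mid\mathcal F)\le\frac{BK_\beta d}{b-1}.$$

Finally, $\|t\|^2/(b-1)=k(b-k)/(b(b-1))\le k/b$ and $\mathbb Ek\le\epsilon b$. Averaging over $k$ gives
$$I(G;M\mid\mathcal C,\mathcal Z,Y)\le2a^2\epsilon BK_\beta d.$$
Together with (4), this proves (3).

**Step 4: conclusion.** Each leftover vector adds at most $\mathbb E\|G\|^2/2=a^2\epsilon^2d/2$ nats. By (2), (3) and the chain rule,
$$I(G;\hat G\mid\mathcal C)\le3a^2\epsilon BLhd+2a^2\epsilon hd\le d/2.$$

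A standard Gaussian gives mass at most $(e\delta)^{d/2}$ to any ball of squared radius $\delta d$. Take $\delta=e^{-21}$ and
$$\Delta^2=\frac{\delta d\,a^2\epsilon^2}{L+1}=\frac{\delta\,\epsilon\sigma^2}{12BL(L+1)h}.$$
By (F3), the error is at most $\Delta$ with probability at most $(d/2+\ln2)/(10d)\le1/8$. This remains true after averaging over the coins.

Markov's inequality gives $\mathbb P(\|G\|>\sigma)\le a^2\epsilon^2\le1/8$. Hence some $G$ with $\|G\|\le\sigma$ has success probability at most $1/7$. ∎

### A.3 Analysis of the Online Filter

**Lemma 6.** *Suppose $\mathcal H\subseteq[n]$ satisfies $\sum_{i\in\mathcal H}y_iy_i^\top\preceq I$, and let $f=n-|\mathcal H|$. Then Algorithm 2 rejects at most $\epsilon n+f$ members of $\mathcal H$, and*
$$\Big\|\sum_{i\text{ accepted}}y_iy_i^\top\Big\|\le8J^2\ln(n'+n/\epsilon).$$

*Proof.* Let $\Phi_i=\operatorname{tr}e^{H_i}$. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices.

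If $i$ is accepted, then $e^{\gamma y_iy_i^\top}\preceq I+2\gamma y_iy_i^\top$, so
$$\Phi_i-\Phi_{i-1}\le2\gamma s_i\le2\gamma\tau.\tag{5}$$
Thus $\|H_n\|\le\ln\Phi_n\le\ln(n'+n/\epsilon)$, which is the second claim.

Let $E_i=e^{H_i/2}$. For $i\le j$, we have $\operatorname{tr}(E_iE_j)\ge\operatorname{tr}e^{(H_i+H_j)/2}\ge\Phi_i$. Hence
$$\|E_j-E_i\|_F^2\le\Phi_j-\Phi_i.$$
For a dyadic interval $D=(i,j]\subseteq(0,n-1]$, write $\Delta_D=E_j-E_i$. There are at most $J$ dyadic scales, and each $E_{i-1}-I$ is a sum of at most $J$ such increments. Therefore
$$\sum_{i\in\mathcal H}\|(E_{i-1}-I)y_i\|^2\le J\sum_D\sum_{i\in\mathcal H}\|\Delta_Dy_i\|^2\le J\sum_D\|\Delta_D\|_F^2\le J^2(\Phi_n-\Phi_0).$$

Let $Z=\sum_{i\in\mathcal H}s_i=\sum_{i\in\mathcal H}\|E_{i-1}y_i\|^2$. By (5), $\Phi_n-\Phi_0\le2\gamma(Z+\tau f)$. Every member of $\mathcal H$ has $\|y_i\|\le1$, so
$$Z\le2n+4J^2\gamma(Z+\tau f)=2n+\tfrac12(Z+\tau f).$$
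Thus $Z\le4n+\tau f$. A rejected member of $\mathcal H$ has $s_i>\tau$, so there are at most $Z/\tau\le\epsilon n+f$ of them. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

We use three standard concentration bounds.

**(F4) Matrix Chernoff bound [15].** Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expected sum has norm at most $\mu$. With probability $1-p^{-3}$, their sum has norm $O(\mu+R\log(pd))$.

**(F5) Vector Bernstein bound [16].** Consider independent centered vectors of norm at most $R$ and total variance $V$. With probability $1-p^{-3}$, their sum has norm $O(\sqrt{V\log p}+R\log p)$.

**(F6) Subspace embedding [17].** Fix a subspace of dimension at most $2n$. If $n'\ge Cn$, then with probability $1-e^{-n}$, all its vectors satisfy $\|y\|/2\le\|\Pi y\|\le2\|y\|$.

Define the *spread* of a family $(w_i)$ as
$$\sup_{\|\alpha\|=1}\Big\|\sum\alpha_iw_i\Big\|=\Big\|\sum w_iw_i^\top\Big\|^{1/2}.$$
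The sum of any $k$ members has norm at most $\sqrt k$ times the spread. Centering a family at its mean does not increase its spread.

**Good events.** Each lane has fewer than $2n$ inactive leaves of $P$. The number of active leaves therefore satisfies $N'\ge N-2nm\ge N/2$. Also $n=\Omega(\sqrt p)$ and $\epsilon N'\ge h/2$.

Pools and batches depend only on the tree, and the $x_i$ are independent of the coins. Hence the following hold together with probability $1-O(p^{-2})$.

- **(a)** Every pool has an honest majority, every batch has at most $n/4$ Byzantine leaves, and at most $2\epsilon N'$ active leaves are Byzantine. These are hypergeometric tail bounds.
- **(b)** Honest vectors lie within $2\sigma$ of $G$, and rounding moves them by at most $\sigma/p$. With (a), this implies that cleaning leaves them unchanged, and that every cleaned vector is within $9\sigma$ of $G$.
- **(c)** In each batch, the honest vectors $x_i-G$ have spread at most $\Lambda$. The sum of $x_i-G$ over all honest active leaves has norm $O(\sigma\sqrt{N\log p})$. To see this, apply (F4) and (F5) to the honest noise truncated at $2\sigma$, whose mean has norm at most $\sigma p^{-3/2}$, and add the rounding errors.
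- **(d)** For each active batch, (F6) holds on the span of the $x_i-G$ from that batch and its reference batch.

**The center.** Consider a lane with an active batch. Its reference batch contains $\lceil3n/4\rceil$ honest vectors, whose centered sketches have spread at most $2\Lambda$. By (d), the chosen vectors $x_i-z$ then have spread at most $4\Lambda$.

Some $k\ge n/2$ of the chosen vectors are honest. Summing $z-G=(x_i-G)-(x_i-z)$ over these gives $k\|z-G\|\le5\Lambda\sqrt k$. Hence
$$\|z-G\|\le8\Lambda/\sqrt n.\tag{6}$$

**The accepted vectors.** By (c) and (6), the honest vectors $x_i-z$ of an active batch have spread at most $9\Lambda$. So the honest $y_i$ have spread at most $1$, and Lemma 6 applies.

Summing over batches, at most $3\epsilon N'$ honest leaves are rejected. At most $5\epsilon N'\le N'/2$ leaves are rejected in total, so at least $N/4$ are accepted.

By Lemma 6, (d) and (6), the accepted vectors $x_i-G$ of each batch have spread at most $\Gamma=O(\Lambda\log^{3/2}p)$.

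The accepted sum differs from the honest sum by the rejected honest vectors and the accepted Byzantine vectors. These are $O(\epsilon N)$ vectors in at most $N/n$ batches. By Cauchy–Schwarz over the batches,
$$\frac1N\Big\|\sum_{i\text{ accepted}}(x_i-G)\Big\|=O\left(\sigma\sqrt{\frac{\log p}{N}}+\Gamma\sqrt{\frac\epsilon n}\right).\tag{7}$$

**Sampling.** Let $\xi_i$ indicate that $i$ is sampled. Then
$$\sum\omega_i(x_i-G)=\sum_{i\text{ accepted}}(x_i-G)+\sum_{i\text{ rejected}}\Big(1-\frac{\xi_i}{\pi_i}\Big)(x_i-G).$$
The rejections do not depend on the $\xi_i$, so the last sum has conditionally independent, centered terms. Uncleaned vectors contribute zero. Each cleaned vector contributes a term of norm at most $9\sigma m$ and variance at most $81\sigma^2m$. By (F5), $N=mh$ and (1), this sum has norm
$$O\big(\sigma\sqrt{m\epsilon N\log p}+\sigma m\log p\big)=O\big(N\sigma\sqrt{\epsilon/h}\,\log p\big).\tag{8}$$

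The same argument for scalars gives $\sum\omega_i\ge N/4-O(N\log p/\sqrt h)\ge N/8$. Since $1/N\le\epsilon/h$ and $n=\Theta(h)$, (7) and (8) prove the error bound.

**Communication.** Up to fixed scalings, every transmitted number is an integer of $O(\log(pd))$ bits. A spine link carries $O(d+h^2)$ numbers.

A link $e$ off the spine has at most $mK_e$ leaves of $P$ below it. Their sketches take $O(mK_eh)=O(K_ep)$ numbers. The link also carries one sum, fewer than $10\ln p$ uncleaned vectors, and at most $K_e$ sampled vectors in expectation. The shared coins determine which leaves are sampled.

There are at most $2p$ distinct sets of leaves below links. By a Chernoff bound, with probability $1-O(p^{-2})$, every link off the spine has at most $2K_e+C\log p$ samples. The scheme aborts otherwise, so the bit bound always holds. ∎

For Corollary 4, the Gaussian model with $d\ge p$ satisfies the assumptions of Theorem 3 with $\nu^2=\sigma^2/d\le\sigma^2/h$. By Proposition 1, $h^2=O(K_ed)$ on all internal links in both stated cases. So SPINE has precision $O(\log^2d)$, and Theorem 2 gives the matching lower bound. ∎

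### A.5 Proof of Theorem 5

**Lemma 7.** *Let $X=\theta+Z$, where $\theta$ has finite support and $Z$ is an independent standard Gaussian. Let $M$ be a function of $X$, and let $\theta'$ be an independent copy of $\theta$. For every integer $\kappa\ge1$,*
$$I(\theta;M)\le\frac{H(M)}{\kappa}+\kappa\ln\mathbb E\,e^{2\langle\theta,\theta'\rangle}.$$

*Proof.* Draw $\theta_1,\dots,\theta_\kappa$ independently from the posterior given $X$. Let $f$ be the density of their joint law with respect to the product of their marginals. Subadditivity of conditional entropy gives
$$\kappa I(\theta;M)\le I(\theta_1,\dots,\theta_\kappa;M)+\mathbb E\ln f\le H(M)+\mathbb E\ln f.$$

Put $\ell_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ and $\bar\ell=\mathbb E_\theta\ell_\theta$. Then $f=\mathbb E_Z\big[\bar\ell(Z)^{1-\kappa}\prod_j\ell_{\theta_j}(Z)\big]$. Define
$$g=\mathbb E_Z\prod_j\ell_{\theta_j}(Z)=\exp\sum_{i<j}\langle\theta_i,\theta_j\rangle.$$
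We have $g/f=\mathbb E[\bar\ell(X)^{\kappa-1}\mid\theta_1,\dots,\theta_\kappa]$. Since $\mathbb E\ln\bar\ell(X)=D(X\|Z)\ge0$, Jensen's inequality gives
$$\mathbb E\ln f\le\mathbb E\ln g=\binom\kappa2\,\mathbb E\big\|\mathbb E[\theta\mid X]\big\|^2.$$

Let $\psi(s)=D(\sqrt s\,\theta+Z\,\|\,Z)$. The I-MMSE identity [18] states that $\psi'(s)=\frac12\mathbb E\|\mathbb E[\theta\mid\sqrt s\,\theta+Z]\|^2$, and this is nondecreasing in $s$. Hence
$$\mathbb E\|\mathbb E[\theta\mid X]\|^2\le2\psi(2)\le2\ln\mathbb E\,e^{2\langle\theta,\theta'\rangle},$$
where the last step is $D\le\ln(1+\chi^2)$. Combining the three bounds proves the lemma. ∎

We now prove the theorem. Rescale to $\sigma^2=d$ and fix the coins. Put $\eta=\epsilon/2$ and $a^4=1/(1200p\kappa)$. Draw $v$ uniformly from $\{\pm1\}^d$, and set $G=-a\eta v$.

The adversary draws $k\sim\mathrm{Bin}(p,\eta)$. It chooses $\min\{k,q\}$ of its nodes at random and has them send independent samples of $\mathcal N(G+av,I)$. The rest imitate honest nodes. Up to total variation distance $\mathbb P(k>q)\le e^{-q/6}$, the leaf vectors are
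$$x_i=at_iv+Z_i,$$
where the $Z_i$ are independent standard Gaussians and the $t_i$ are i.i.d. centered Bernoulli$(\eta)$ variables. We work with this law.

Let $b=1/(8a^4d)$, which exceeds $1$ because $p\kappa\ge\kappa^2\ge d$. Form a spine from the root and the vertices with more than $b$ leaves below them. By the observation in A.1, the links entering it have total bandwidth at most $W(1+p/b)$.

Consider such a link $e$, with $b_e\le b$ leaves below it. Let $\theta=(at_iv)_i$ over those leaves. Then $\langle\theta,\theta'\rangle=a^2\langle v,v'\rangle\langle t,t'\rangle$. The two inner products are independent and sub-Gaussian, with variance proxies $d$ and $b_e$. Therefore
$$\ln\mathbb E\,e^{2\langle\theta,\theta'\rangle}\le\ln\mathbb E\,e^{2a^4d\langle t,t'\rangle^2}\le-\tfrac12\ln(1-4a^4db_e)\le4a^4db_e.$$
By Lemma 7, the message on $e$ carries at most $BK_ed/\kappa+4\kappa a^4db_e$ nats about $v$. The same bound holds for a leaf link, since $I(v;x_i)\le a^2d/2\le d/\kappa$.

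These messages are independent given $v$, and they determine $\hat G$. Summing over them,
$$I(v;\hat G)\le\kappa(1+8a^4dp)+4\kappa a^4dp\le d/50.$$

If $\|\hat G-G\|^2\le a^2\eta^2d/4$, then the signs of $-\hat G$ differ from $v$ in at most $d/4$ coordinates. A fixed sign pattern has this property with probability at most $e^{-d/8}$. By (F3) and $d\ge100$, the error is this small with probability at most $1/4$.

Adding $e^{-q/6}$ and averaging over the coins, we find a value of $v$ for which, with probability at least $2/3$,
$$\|\hat G-G\|^2>\frac{a^2\eta^2d}{4}=\frac{c\,\epsilon^2\sigma^2}{\sqrt{p\kappa}}.\qquad∎$$
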